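# Regular Bregman Neighbourhood Models under Conditioning: A Classification for Four or More Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which neighbourhood models induced by Bregman divergences keep their form under conditioning. This class contains the Euclidean and Kullback-Leibler models. We assume a finite space with at least four elements, a $C^2$ generator with positive definite Hessian, and balls that stay away from the boundary of the simplex. A model is called stable if, for each event, all its conditioned balls are balls of a single Bregman divergence on that event. We prove that the stable models form two explicit families: a quadric family, whose balls are ellipsoids, and a power family, which includes the logarithmic and pseudospherical scoring rules. No symmetry, separability or data processing inequality is assumed. Under the same hypotheses, the Kullback-Leibler model is the only one whose centre is updated by Bayes' rule. It and the quadric models are the only ones also stable under marginalisation. The Euclidean and Kullback-Leibler models are the only stable ones with a generator $\sum_i\varphi(p_i)$.

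**Keywords:** distortion model, credal set, conditioning, Bregman divergence, proper scoring rule

## 1. Introduction

A neighbourhood or distortion model replaces a probability measure by a ball around it. When an event is observed, every measure in the ball is conditioned. One would like the result to be a ball again, so that inference only has to track a centre and a radius. This happens for the linear vacuous, pari-mutuel, constant odds ratio and total variation models [11, 12]; see [3] for other operations. Montes [10] examined the Euclidean and Kullback-Leibler (KL) balls, reported that neither has the property, and counted this against them. Such results treat one distorting function at a time, and leave open which members of a natural class survive conditioning.

The two models of [10] suggest a class. The squared Euclidean distance and the KL divergence are both Bregman divergences [1], that is, regrets of proper scoring rules [4]. The ball of radius $\delta$ around $q$ consists of the measures under which forecasting $q$ costs at most $\delta$ in expected score.

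Conditioning on $B$ changes the possibility space. We therefore allow any Bregman divergence on $B$, provided that the same one serves for all centres and radii, and call this property *stability*. It requires an $n$-parameter family of balls to collapse to a family with $|B|$ parameters.

Our main result, Theorem 4, lists all stable models on $n\ge4$ outcomes, for $C^2$ generators with positive definite Hessian and balls in the interior of the simplex. For $n\le3$ every model is stable. The list does not grow if any locally quadratic divergence is allowed on $B$. Within this class, the two models of [10] turn out to be exceptionally well behaved:

- The KL model is the only one whose conditioned balls are centred at the conditioned centre (Theorem 11).
- The KL model and the quadric models, which include the Euclidean one, are the only ones stable under both conditioning and marginalisation (Theorem 12).
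- The Euclidean and KL models are the only stable ones with a generator $\sum_i\varphi(p_i)$ (Corollary 13).

We also explain why the two counterexamples to closure in [10] are not valid.

Several earlier results are close. Lopuhaä-Zwakenberg and Goseling [8, Lemma 8], [9] computed the conditionals of $\chi^2$ and Rényi balls. Our formula for the KL radius is a computation of the same kind, and we claim no novelty for it. Wasserman [15] characterised density ratio classes by invariance under updating and marginalisation. Particular divergences have been singled out by axioms on projections [2], by data processing [6] and by affine invariance [7]. Power and logarithmic forms also arise for market makers in [13], where separability and an invariance are assumed.

Geometrically, stability says that the sections of the surface of score vectors parallel to a coordinate hyperplane are locally homothetic. Homothetic sections in an open set of directions, or sufficiently many flat shadow boundaries, are known to force a quadric [5, 16]. Here only $n$ directions are available, and other solutions exist.

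Section 2 fixes the setting and Section 3 gives a differential criterion for stability. Section 4 proves the classification, Section 5 compares the stable models, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal X=\{1,\dots,n\}$ and $O_n=(0,\infty)^n$, and let $\mathbb P^*(\mathcal X)$ be the set of strictly positive mass functions. We write $\mathbf 1$ for the vector of ones and $e_k$ for the unit vectors. A symmetric matrix $A$ is identified with the form $A(u)=u^\top Au$.

### 2.1. Distortion Models Induced by Bregman Divergences

A (regular) *generator* is a $C^2$ function $F$ on $\mathbb P^*(\mathcal X)$ with positive definite Hessian. We extend it to $O_n$ as a homogeneous function of degree one and put
$$a(x)=\nabla F(x),\qquad H_x=\nabla^2F(x)=(H_{jk}).$$
Euler's identity gives $a(x)\cdot x=F(x)$, and $H_x$ is positive semidefinite with kernel $\mathbb Rx$. Since $x$ has no zero entry, every proper principal submatrix of $H$ is positive definite, and any $n-1$ columns of $H$ are linearly independent. As $\nabla a_k=He_k$, **any $n-1$ of the functions $a_k$ can be varied independently near any point**. We use this repeatedly.

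The Bregman divergence and its balls are
$$D_F(p,q)=F(p)-a(q)\cdot p,\qquad \mathcal B_F^\delta(q)=\{p\in\mathbb P^*(\mathcal X)\mid D_F(p,q)\le\delta\},\quad\delta>0.$$
The generators $\sum p_i^2$ and $\sum p_i\log p_i$ give the Euclidean and KL models. Two generators are *equivalent* if they differ by a positive factor and an added linear function. Equivalent generators have the same balls and centres.

A ball is *admissible* if it is compact, as it is for small $\delta$. This corresponds to the standing assumption of [10, 11, 12]. The admissible balls are exactly the compact sets with more than one point of the form
$$\{p\in\mathbb P^*(\mathcal X)\mid F(p)\le b\cdot p\}.\tag{1}$$
Here $b=a(q)+\delta\mathbf 1$, and the centre $q$ is the minimiser of $F(p)-b\cdot p$. The set determines $b$, and hence $q$, because $b\cdot p=F(p)$ on its boundary.

### 2.2. Updating a Distortion Model

A *reduction* is a linear map $T:\mathbb R^n\to\mathbb R^d$, with $d\ge2$, of one of two kinds: the restriction $x\mapsto x_B$ to an event $B$, or summation over the blocks of a partition. For an admissible ball $\mathcal M$ put
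$$T[\mathcal M]=\{Tp/(\mathbf 1\cdot Tp)\mid p\in\mathcal M\}.$$
This is a convex body in the open simplex on $d$ points. It is the credal set of the regular extension [14] in the first case, and the marginal credal set in the second.

We say that $F$ is *$T$-stable* if there is a generator $F_T$ on $d$ points such that $T[\mathcal M]$ is a ball of $F_T$ for every admissible ball $\mathcal M$ of $F$. We call $F$ *stable under conditioning*, or *under marginalisation*, if this holds for all reductions of the corresponding kind. The case $d=n$ is trivial. So is the case $d=2$, since every nondegenerate compact interval has the form (1).

Updating by a positive likelihood $L$ turns the balls of $F$ into those of $F(x_1/L_1,\dots,x_n/L_n)$. Stability under conditioning is therefore all that is needed to handle arbitrary likelihoods.

### 2.3. Two Lemmas

A continuous function $D\ge0$ of two positive mass functions, vanishing on the diagonal, is *locally quadratic* if for each $r$ there is a positive definite form $g_r$ on $\mathbf 1^\perp$ such that
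$$D(p,q)=\tfrac12g_r(p-q)+o(\|p-q\|^2)\qquad\text{as }p,q\to r.$$
Every $D_F$ has this property, with $g_r=H_r$.

**Lemma 1** *Let $D$ be locally quadratic. Let $\mathcal M_i$ be $D$-balls, with centres $q_i$ and radii $\delta_i>0$, that are convex bodies shrinking to $r$. Then $(\mathcal M_i-q_i)/\sqrt{2\delta_i}$ converges to the ellipsoid $\{g_r\le1\}$.*

**Proof** We have $q_i\in\mathcal M_i$, so $q_i\to r$. On the boundary of $\mathcal M_i$ we have $D(p,q_i)=\delta_i$, and hence $g_r(p-q_i)=2\delta_i(1+o(1))$ uniformly. Every ray from $q_i$ leaves $\mathcal M_i$ at such a point. ∎

**Lemma 2** *Let $G_1,G_2$ be $C^2$ functions on a connected open set, with $\nabla^2G_1=\lambda\nabla^2G_2$ for a scalar function $\lambda$. If $\nabla^2G_2$ has rank at least two everywhere, then $\lambda$ is constant.*

**Proof** Locally, two of the derivatives, say $\eta_1=\partial_iG_2$ and $\eta_2=\partial_jG_2$, belong to a $C^1$ coordinate system. From $\mathrm d(\partial_iG_1)=\lambda\,\mathrm d\eta_1$ we see that $\partial_iG_1$, and hence $\lambda$, depends only on $\eta_1$. Likewise $\lambda$ depends only on $\eta_2$. ∎

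## 3. A Criterion for Stability

Fix a reduction $T$ with $3\le d<n$, and choose linear coordinates $x=(y,z)$ with $y=Tx$. Define
$$S_x(v)=\min\{H_x(u)\mid Tu=v\}.$$
This is a positive semidefinite form on $\mathbb R^d$ with kernel $\mathbb Ry$.

The form $H_x$ is positive definite on $\ker T$, and the fibres of $T$ in $O_n$ are convex. Hence $x\mapsto(y,t)$, with $t=\nabla_zF(x)$, is a $C^1$ diffeomorphism of $O_n$ onto an open set. On that set define
$$G_t(y)=F(x)-t\cdot z=\min_{z'}\{F(y,z')-t\cdot z'\}.$$
Implicit differentiation gives
$$\nabla_yG_t=\nabla_yF(x),\qquad\nabla_tG_t=-z,\qquad\nabla_y^2G_t=S_x.\tag{2}$$
Thus $G$ is $C^2$ in $(y,t)$. It is homogeneous of degree one in $y$.

**Proposition 3** *The following are equivalent:*

1. *$F$ is $T$-stable.*
2. *There is a locally quadratic $D$ on $d$ points such that $T[\mathcal M]$ is a $D$-ball for every admissible ball $\mathcal M$ of $F$.*
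3. *$S_x$ and $S_{x'}$ are proportional whenever $Tx=Tx'$.*

*In that case, for any choice of $F_T$ and on each connected component of its domain, $G_t$ is a positive multiple of $F_T$ plus a linear function.*

**Proof** Clearly 1 implies 2.

Assume 2. Fix $q$ and put $r=Tq/(\mathbf 1\cdot Tq)$. By Lemma 1, the rescaled balls $\mathcal B_F^\delta(q)$ converge to $\{u\in\mathbf 1^\perp\mid H_q(u)\le1\}$ as $\delta\to0$. The differential of $p\mapsto Tp/(\mathbf 1\cdot Tp)$ at $q$ sends $u$ to $Tu/(\mathbf 1\cdot Tq)$ plus a multiple of $r$. Since $H_qq=0$, it maps this ellipsoid onto a dilate of $\{v\in\mathbf 1^\perp\mid S_q(v)\le1\}$. That is therefore the limiting shape of $T[\mathcal B_F^\delta(q)]$.

By Lemma 1 applied to $D$, the limiting shape is also $\{g_r\le1\}$. So $S_q$ is proportional to $g_r$ on $\mathbf 1^\perp$, and it has kernel $\mathbb Rr$. By homogeneity, 3 follows. Taking $D=D_{F_T}$, the final assertion follows from (2), Lemma 2 and homogeneity.

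Assume 3. Each $y\in O_d$ then carries a form $S$, defined up to a positive factor. Consider $C^2$ functions that satisfy Euler's identity and whose Hessians are positive multiples of these forms. By (2) they exist near every point. By Lemma 2, any two of them on a connected open set differ by a positive factor and a linear function. A local solution can therefore be continued uniquely along every path. Since $O_d$ is simply connected, we obtain a generator $F_T$ on all of $O_d$.

Let $\mathcal M$ be an admissible ball, given by $F(y,z)\le b\cdot y+t\cdot z$. For $y\in T[\mathcal M]$, the set of $z$ satisfying this inequality is nonempty and compact. The minimum defining $G_t(y)$ is thus attained, and within the simplex
$$T[\mathcal M]=\{y\in\operatorname{dom}G_t\mid G_t(y)\le b\cdot y\}.\tag{3}$$
On the component of $\operatorname{dom}G_t$ containing $T[\mathcal M]$ we have $G_t(y)-b\cdot y=\lambda(F_T(y)-b'\cdot y)$ with $\lambda>0$. So $T[\mathcal M]$ is a relatively open and compact subset of the convex set $\{F_T(y)\le b'\cdot y\}$. The two sets coincide, which proves 1. ∎

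## 4. The Models That Are Stable under Conditioning

### 4.1. The Two Families

A generator is *quadric* if it is equivalent to a generator $F$ of one of the following forms, where $A$ is a quadratic form:

- **(Q1)** $F=\pm\sqrt A$, with $A>0$ on $O_n$.
- **(Q2)** $F(x)=A(x)/(\sigma\cdot x)$, with $\sigma\ge0$ and $\sigma\ne0$.

Its admissible balls are ellipsoids. The Euclidean model is (Q2) with $A(x)=\|x\|^2$ and $\sigma=\mathbf 1$.

A generator is of *power type*, with exponent $\alpha$, if it is equivalent to one of the following:

- **(P1)** $\operatorname{sgn}(\alpha-1)\big(\sum_kw_kx_k^\alpha\big)^{1/\alpha}$, with $\alpha\ne0,1$ and all $w_k>0$.
- **(P2)** $\sum_kw_kx_k\log\big(x_k/(w\cdot x)\big)$, with all $w_k>0$. Here $\alpha=1$.
- **(P3)** $-\prod_kx_k^{w_k}$ with all $w_k>0$, or $\prod_kx_k^{w_k}$ with one weight positive and the others negative. Here $\sum_kw_k=1$ and $\alpha=0$.
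- **(P4)** $x_o\sum_{k\ne o}w_kf_\alpha(x_k/x_o)$, where $o\in\mathcal X$, $\alpha\in\mathbb R$, $f_\alpha''(r)=r^{\alpha-2}$ and all $w_k>0$.

**Theorem 4** *Let $n\ge4$. A generator is stable under conditioning if and only if it is quadric or of power type. For the necessity, it suffices that statement 2 of Proposition 3 holds for the $n$ events $\mathcal X\setminus\{k\}$.*

**Proof of sufficiency** We check statement 3 of Proposition 3. Since $H_xx=0$, the number $S_x(v)$ is the minimum of $H_x$ on the affine space
$$L=\{u\mid Tu\in v+\mathbb RTx\}.$$
This space depends only on $v$ and $Tx$, and it is invariant under adding multiples of $x$.

In case (Q1) we have $A(u)=F(x)H_x(u)+(a(x)\cdot u)^2$. As $a(x)\cdot x=F(x)\ne0$, we can choose a minimiser $u$ with $a(x)\cdot u=0$. It is a critical point of $A$ on $L$, with value $F(x)S_x(v)$. A quadratic function on an affine space has at most one critical value. So $F(x)S_x$ depends only on $Tx$.

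In case (Q2) we have $(\sigma\cdot x)H_x(u)=2A(u)$ for $u\in\sigma^\perp$. Hence $(\sigma\cdot x)S_x(v)=2\min_{L\cap\sigma^\perp}A$, which again depends only on $v$ and $Tx$. Both arguments apply to every reduction.

For the power types put $\xi_k=u_k/x_k$ and $\omega_k=w_kx_k^\alpha$. Differentiation gives
$$H_x(u)=c(x)\sum_k\omega_k(\xi_k-\bar\xi)^2,\qquad c(x)\ne0,\tag{4}$$
where $\bar\xi=\sum\omega_k\xi_k/\sum\omega_k$. In (P4) the sum omits $o$, and $\bar\xi=\xi_o$.

Let $\bar\xi_B$ be the $\omega$-weighted mean of $\xi$ over $B$, or $\xi_o$ in (P4) when $o\in B$. This is well defined, since $\sum_B\omega_k\ne0$ also in (P3). Setting $\xi_k=\bar\xi_B$ for all $k\notin B$ makes the derivatives of (4) in those variables vanish. By convexity,
$$S_x(u_B)=c(x)\sum_{k\in B}\omega_k(\xi_k-\bar\xi_B)^2 .$$
The sum involves only $x_B$ and $u_B$, as required. ∎

For the rest of Section 4 we assume that $n\ge4$ and that $F$ satisfies the statements of Proposition 3 for each event $\mathcal X\setminus\{k\}$.

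### 4.2. The Level Sets of the Scores

Let $W$ be the $(n+1)$-dimensional space of functions on $O_n$ spanned by $x_1,\dots,x_n$ and $F$. For $h=\rho F+\tau\cdot x$ in $W$, the derivative $\partial_jh=\rho a_j+\tau_j$ is an affine function of $a_j$ alone. We shall attach a plane $E_k\subset W$ to each outcome and show that all these planes share a line.

Fix $k$ and work near a given point, with $y=(x_i)_{i\ne k}$, $z=x_k$ and $t=a_k$. By Proposition 3,
$$G_t(y)=\lambda(t)F_T(y)+b(t)\cdot y,\qquad\lambda>0.$$
The functions $F_T$ and $y_i$ are linearly independent on every open set, so $\lambda$ and $b$ are $C^2$. Consequently $\partial_tG_t=\rho(t)G_t+\tau(t)\cdot y$, with uniquely determined $C^1$ coefficients. Define
$$\ell_k(t)=x_k+\rho(t)(F-tx_k)+\tau(t)\cdot y\in W.$$
By (2), $\ell_k(t)$ vanishes on the local level set $\{a_k=t\}$, and $\partial_k\ell_k(t)=1$ there.

At a point $x$, write $\ell_k$ and $\dot\ell_k$ for $\ell_k(t)$ and its $t$-derivative at $t=a_k(x)$. Differentiating the identity $\ell_k(a_k(x))(x)=0$ gives $\nabla\ell_k(x)+\dot\ell_k(x)He_k=0$. Therefore
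$$\ell_k(x)=0,\qquad\dot\ell_k(x)=-\frac1{H_{kk}},\qquad\nabla\ell_k(x)=\frac{He_k}{H_{kk}}.\tag{5}$$

So $E_k(x)=\operatorname{span}(\ell_k,\dot\ell_k)$ is a plane, and locally it is a continuous function of $a_k$. Its members that vanish at $x$ are the multiples of $\ell_k$. By (5), any three of $\ell_1,\dots,\ell_n$ are linearly independent.

**Lemma 5** *Let $j\ne k$ and $H_{jk}(x)\ne0$. Then $\Pi_{jk}=E_j+E_k$ has dimension three and is constant near $x$. It does not contain $\ell_l$ for $l\ne j,k$.*

**Proof** Put $s=a_j$ and $t=a_k$. By (5), the nonzero numbers
$$\beta=\partial_j\ell_k(t)=H_{jk}/H_{kk},\qquad\gamma=\partial_k\ell_j(s)=H_{jk}/H_{jj}$$
depend only on $(s,t)$. Again by (5), the function $\beta\dot\ell_j(s)-\gamma\dot\ell_k(t)\in W$ vanishes on the whole local level set $\{a_j=s,\ a_k=t\}$.

That level set is parametrised by the $n-2$ variables $x_i$ with $i\ne j,k$. By the computation (2), the function $F-sx_j-tx_k$ has a Hessian of rank $n-3\ge1$ in these variables. The restrictions of the members of $W$ thus span at least $n-1$ dimensions. Those that vanish form a space of dimension at most two, which must be $\operatorname{span}(\ell_j,\ell_k)$. Hence
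$$\beta\dot\ell_j(s)-\gamma\dot\ell_k(t)\in\operatorname{span}(\ell_j(s),\ell_k(t)).\tag{6}$$

It follows that $\ell_j,\ell_k,\dot\ell_j$ is a basis of $\Pi_{jk}$. The members of $\Pi_{jk}$ that vanish at $x$ are spanned by $\ell_j$ and $\ell_k$, which excludes $\ell_l$.

For fixed $s$, the class of $\ell_k(t)$ in $W/E_j(s)$ is nonzero, and by (6) its derivative is a multiple of it. It therefore spans a fixed line, and $\Pi_{jk}$ does not depend on $t$. By symmetry it does not depend on $s$. ∎

**Lemma 6** *Each plane $E_k$ is constant on $O_n$.*

**Proof** We work locally, with $t=a_k$ in an interval. For $j\neq k$ let
$$Z_j=\{t\mid\ell_k(t)\in\operatorname{span}(x_j,x_k)\}.$$

Suppose that $t$ lies in no $Z_j$. Then at some point of $\{a_k=t\}$, two of the derivatives $\partial_j\ell_k(t)=\rho a_j+\tau_j$ with $j\ne k$ are nonzero. This is immediate if $\rho=0$. If $\rho\ne0$, it holds because any two other scores vary independently on the level set. Call the two indices $j$ and $l$. By (5), $H_{jk}$ and $H_{lk}$ are nonzero at that point. Lemma 5 shows that $E_k=\Pi_{jk}\cap\Pi_{lk}$ is constant near $t$.

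If $t$ is a non-isolated point of $Z_j$, then $\dot\ell_k(t)$ also lies in $\operatorname{span}(x_j,x_k)$, and $E_k$ equals this plane. The isolated points of $Z_j$ are countable.

So the continuous map $t\mapsto E_k$ takes only countably many values, and is constant. Since $O_n$ is connected, the lemma follows. ∎

**Lemma 7** *There is a function $m$, positive on $O_n$, such that $\bigcap_kE_k=\mathbb Rm$.*

**Proof** For $j\ne k$, write $j\sim k$ if $H_{jk}$ is not identically zero. This graph is connected, since otherwise $H$ would be block diagonal and its kernel would have dimension at least two.

If $j\sim k$, then $E_j\cap E_k$ is a line by Lemma 5. A nonzero member of it has no zero, since at a zero it would be a multiple of both $\ell_j$ and $\ell_k$. So the line is spanned by a positive function.

Let $j\sim l\sim k$ with $j\ne k$. Let $f>0$ span $E_j\cap E_l$ and let $g>0$ span $E_k\cap E_l$. By connectedness it suffices to show that $f$ and $g$ are proportional. Suppose they are not. Then $E_l=\operatorname{span}(f,g)\subset E_j+E_k$, and Lemma 5 forces $H_{jk}\equiv0$.

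Now $\partial_k\ell_j(s)=\rho a_k+\tau_k$ vanishes on $\{a_j=s\}$, where $a_k$ varies. So $\rho=\tau_k=0$ for every $s$, and $E_j$ consists of linear forms not involving $x_k$. Likewise $E_k$ consists of linear forms not involving $x_j$. Thus $f$ and $g$ are linear forms with nonnegative coefficients $f_i,g_i$, and $f_k=g_j=0$.

For a positive linear form $h$, put $\hat h=\nabla h/h(x)\ge0$. Since $\ell_l$ is a multiple of $f/f(x)-g/g(x)$, we have
$$He_l=\eta(\hat f-\hat g),\qquad\eta=\eta(x)\ne0.$$
From $j\sim l\sim k$ we get $f_j>0$ and $g_k>0$. Letting $x$ approach $e_j$ and $e_k$ shows that $g/f$ takes every positive value. But $H_{ll}\ne0$ means that $f_l\,g(x)\ne g_l\,f(x)$ for all $x$. So exactly one of $f_l,g_l$ is zero. By symmetry assume $g_l=0<f_l$. Then $\eta>0$, and $H_{jl}=\eta\hat f_j>0$ everywhere.

Choose a nonzero $h\in E_j$ with $h_l=0$. At a zero of $h$, the function $\ell_j$ would be a multiple of $h$, giving $H_{jl}=0$. We may therefore take $h>0$. Then $He_j=\theta(\hat f-\hat h)$, and $\theta>0$ because $\theta\hat f_l=H_{jl}$. Finally,
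$$H_{jj}H_{ll}-H_{jl}^2=\theta\eta\big[(\hat f_j-\hat h_j)\hat f_l-\hat f_j\hat f_l\big]=-\theta\eta\,\hat h_j\hat f_l\le0.$$
This contradicts the positive definiteness of proper principal submatrices. ∎

**Proposition 8** *Write $E_k=\operatorname{span}(m,h_k)$ and $r_k=h_k/m$. Near every point, $a_k=\phi_k(r_k)$ for a $C^1$ function $\phi_k$ with $\phi_k'\ne0$.*

**Proof** The function $h_k-r_k(x)m$ is a nonzero member of $E_k$ vanishing at $x$, so it is a multiple of $\ell_k$. By (5), $\nabla r_k$ is a nonzero multiple of $He_k=\nabla a_k$ at every point. ∎

### 4.3. Expression of the Generator

Passing to an equivalent generator preserves $W$ and changes each $a_k$ by an affine map, so Proposition 8 remains true. After doing so, and rescaling $m$ by a nonzero factor, we are in one of two situations:

- **(A)** $m=F$, and $F$ has no zero.
- **(B)** $m=\sigma\cdot x$, with $\sigma\ge0$ and $\sigma\ne0$.

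We work near an arbitrary point. Since $\phi_k$ is invertible, we may regard $\mu_k=\phi_k'(r_k)$ and $\nu_k=r_k\phi_k'(r_k)$ as functions of $a_k$. Differentiating $a_k=\phi_k(r_k)$ gives
$$mH_{jk}=\mu_k(a_k)\,\partial_jh_k-\nu_k(a_k)\,\partial_jm.\tag{7}$$
If $x_k\in E_k$ and $m$ is not a multiple of $x_k$, we choose $h_k=x_k$. Then $\nu_k\ne0$ and
$$mH_{jk}=-\nu_k(a_k)\,\partial_jm\qquad(j\ne k).\tag{8}$$
Call the index $k$ *affine* if $\phi_k$ is affine. In that case $ma_k$ equals $c_kF$ plus a linear function, for a constant $c_k$, so that
$$mH_{jk}=c_ka_j-a_k\,\partial_jm+\text{const}.\tag{9}$$

**Lemma 9** *If $x_j\notin E_j$ for some $j$, then $F$ is quadric.*

**Proof** We first show that every $k$ with $x_k\notin E_k$ is affine. For $i\ne k$, formula (7) for the index $i$ shows that $mH_{ik}$ is an affine function of $a_k$ when $a_i$ is fixed. By (7) for the index $k$, the function $c\mu_k-c'\nu_k$ is therefore affine whenever $(c,c')$ is a local value of $(\partial_ih_k,\partial_im)$ with $i\ne k$.

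These values span $\mathbb R^2$. Otherwise a nonzero member of $E_k$ would be annihilated by every $\partial_i$ with $i\ne k$, and would be a multiple of $x_k$. So $\mu_k$ and $\nu_k$ are both affine. The derivative of $r_k=\nu_k/\mu_k$ with respect to $a_k$ is then a constant times $\mu_k^{-2}$. It also equals $\mu_k^{-1}$. Hence $\mu_k$ is constant and $k$ is affine. In particular, $j$ is affine.

Next suppose that some $k$ is not affine, so that $x_k\in E_k$. We show that (8) applies to $k$ and that $\nu_k(a_k)=a_k+\text{const}$. This says that $r\phi_k'=\phi_k+\text{const}$, which makes $\phi_k$ affine, a contradiction.

In situation (A), formulas (8) for $k$ and (9) for $j$ give
$$-\nu_k(a_k)a_j=c_ja_k-a_ja_k+\text{const}.$$
Comparing the coefficients of $a_j$ yields $\nu_k(a_k)=a_k$.

In situation (B), $m$ is not a multiple of $x_j$, so $\sigma_i>0$ for some $i\ne j$. Express $mH_{ij}$ by (7) for $i$ and by (9) for $j$, and compare the coefficients of $a_j$. We obtain $\rho\mu_i=-\sigma_i$, where $\rho$ is the coefficient of $F$ in $h_i$. So $i$ is affine. In particular $i\ne k$, and $m$ is not a multiple of $x_k$. Comparing (9) for $i$ with (9) for $j$ gives $c_i=-\sigma_i$. Now (8) for $k$ and (9) for $i$ give
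$$-\sigma_i\nu_k(a_k)=-\sigma_ia_k-\sigma_ka_i+\text{const}.$$
Fixing $a_i$ proves the claim.

So every index is affine, and every $ma_k$ agrees locally with a member of $W$. The gradient of $mF$ is $2ma$ in (A) and $ma+F\sigma$ in (B). In both cases it has the form $Mx+Fv$, for a constant matrix $M$ and a constant vector $v$. Symmetry of second derivatives gives $M_{ik}+v_ia_k=M_{ki}+v_ka_i$, so $v=0$. Thus $mF$ has a locally constant Hessian everywhere. Being homogeneous of degree two, it is a quadratic form on $O_n$. This is (Q1) in situation (A) and (Q2) in situation (B). ∎

**Lemma 10** *If $x_k\in E_k$ for every $k$, then $F$ is of power type.*

**Proof** There are three cases.

*Situation (A).* By (8), $\nu_k(a_k)a_j=\nu_j(a_j)a_k$ for all $j\ne k$. So $\nu_k(a_k)=(\alpha-1)a_k$, with a common constant $\alpha\ne1$. Solving $r\phi_k'=(\alpha-1)\phi_k$ gives
$$a_k=w_kx_k^{\alpha-1}F\,|F|^{-\alpha},\qquad w_k\ne0.$$
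If $\alpha\ne0$, Euler's identity yields $|F|^\alpha=\sum_kw_kx_k^\alpha$. If $\alpha=0$, integration yields $F=C\prod_kx_k^{w_k}$ with $\sum_kw_k=1$.

*Situation (B), with at least two nonzero $\sigma_k$.* By (8), $\nu_k(a_k)\sigma_j=\nu_j(a_j)\sigma_k$. As no $\nu_k$ vanishes, all $\sigma_k$ are positive and $\nu_k=C\sigma_k$ for a constant $C$. Thus $a_k=C\sigma_k\log(x_k/m)+\text{const}$. Euler's identity gives the expression (P2) with $w=\sigma$, up to the factor $C$ and a linear function.

*Situation (B), with $m=x_o$.* Write $h_o=\rho F+\tau\cdot x$. For $k\ne o$, formulas (8) for $k$ and (7) for $o$ give
$$-\nu_k(a_k)=\mu_o(a_o)(\rho a_k+\tau_k).$$
Since $\nu_k\ne0$, the function $\mu_o$ is constant. Hence $r\phi_k'=(\alpha-1)\phi_k+\text{const}$ with a common $\alpha$, and so $\phi_k'(r)=w_kr^{\alpha-2}$. Integrating $a_k=\phi_k(x_k/x_o)$ for $k\ne o$, and using homogeneity, gives the expression (P4) up to a linear function.

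In every case $F$ is real analytic near every point, so a single formula holds throughout $O_n$. It remains to find the signs.

For (P1), positivity of $\sum w_kx_k^\alpha$ on $O_n$ forces all $w_k>0$. The inequalities $H_{kk}>0$ then determine the sign of $F$. They also give $C>0$ in (P2) and $w_k>0$ in (P4). For (P3), the principal minors of orders one and two give
$$F\,w_k(w_k-1)>0,\qquad w_jw_k(1-w_j-w_k)>0.$$
If $F<0$, all weights are positive. If $F>0$, each weight is negative or exceeds one, and at most one exceeds one. As they sum to one, exactly one does. ∎

Lemmas 9 and 10 complete the proof of Theorem 4.

## 5. Comparison of the Stable Models

### 5.1. Updating the Centre

Stability does not prescribe the centre of the updated ball. Asking it to be $q(\cdot|B)$ leaves a single model.

**Theorem 11** *Let $n\ge4$. The following are equivalent:*

1. *For each event $B$ with $|B|\ge2$ there is a generator on $B$ for which every admissible $\mathcal B_F^\delta(q)$, conditioned on $B$, is a ball centred at $q(\cdot|B)$.*
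2. *$D_F$ is a positive multiple of the KL divergence.*

*For the KL divergence, the conditioned ball is the KL ball whose radius $\delta^*$ satisfies*
$$1-e^{-\delta^*}=\frac{1-e^{-\delta}}{q(B)}.\tag{10}$$

**Proof** Assume 1. Let $B=\mathcal X\setminus\{k\}$ and $t=a_k(q)$. By (2) and (3), the conditioned ball is given by
$$G_{t+\delta}(y)\le(\nabla G_t(q_B)+\delta\mathbf 1)\cdot y.$$
By Proposition 3, its centre minimises the difference of the two sides on the simplex. Since the centre is $q(\cdot|B)$, the vector $\nabla G_{t+\delta}(q_B)-\nabla G_t(q_B)$ is a multiple of $\mathbf 1$. Its derivative at $\delta=0$ is $(H_{ik}/H_{kk})_{i\ne k}$.

So the off-diagonal entries of each column of $H$ are equal, and by symmetry all off-diagonal entries are equal. The identity $H_xx=0$ then determines $H_x$ up to a factor. The Hessian of the KL generator has the same properties, so Lemma 2 gives 2.

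Conversely, let $B\ne\mathcal X$. Fix $y\in\mathbb P^*(B)$ and put $K=D_{KL}(y,q(\cdot|B))$. By the chain rule, the least value of $D_{KL}(p,q)$ subject to $p(\cdot|B)=y$ is
$$\min_{0<s<1}\Big\{sK+s\log\frac s{q(B)}+(1-s)\log\frac{1-s}{1-q(B)}\Big\}=-\log\big(1-q(B)+q(B)e^{-K}\big).$$
This is at most $\delta$ exactly when $1-e^{-K}\le(1-e^{-\delta})/q(B)$. The right side is below one because the conditioned ball is compact. ∎

**Example 1** In [10, Example 4], $q$ is uniform on four points, $\delta=0.1$ and $|B|=3$. By (10), the conditioned set is the KL ball of radius $\delta^*\approx0.1357$ around the uniform distribution.

The opposite conclusion in [10] comes from the formula
$$\underline P(A|B)=\frac{\underline P(A\cap B)}{\underline P(A\cap B)+\overline P(A^c\cap B)}.$$
It requires a single measure that attains both bounds. The property of 2-monotonicity on events provides such a measure in the larger credal set determined by events, but not necessarily in the ball. ♦

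**Example 2** Consider an admissible Euclidean ball $\{p\mid\|p-q\|\le R\}$ and an event $B\ne\mathcal X$. On $\mathbb R^B$ define the inner product
$$\langle y,y'\rangle_B=y\cdot y'+\frac{(\mathbf 1\cdot y)(\mathbf 1\cdot y')}{n-|B|}.$$
Among vectors with total mass one and restriction $sy$ to $B$, the least distance from $q$ is $\|sy-q_B\|_B$. Minimising over $s$ shows that the conditioned ball is
$$\Big\{y\in\mathbb P^*(B)\ \Big|\ \sqrt{\|q_B\|_B^2-R^2}\;\|y\|_B\le\langle q_B,y\rangle_B\Big\}.$$
This is a ball of the generator $\|\cdot\|_B$, which depends on neither $q$ nor $R$.

If $q$ is constant on $B$, it is even a Euclidean ball around the uniform distribution. For the data of [10, Example 2], which uses the conditioning formula above, its radius is $4/\sqrt{663}$. That example is therefore not a counterexample. Theorem 11 nevertheless confirms that conditioned Euclidean balls are not always Euclidean balls around $q(\cdot|B)$. ♦

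### 5.2. Marginalisation

**Theorem 12** *Let $n\ge4$. A generator is stable under both conditioning and marginalisation if and only if it is quadric or equivalent to the KL generator.*

**Proof** Section 4.1 showed that quadric generators are stable under every reduction. By the chain rule, the marginal of a KL ball is the KL ball of the same radius around the marginal of the centre.

Conversely, by Theorem 4 it suffices to consider a generator of power type. For $f\cdot q=0$, formula (4) gives
$$\max_u\{2f\cdot u-H_q(u)\}=\frac1{c(q)}\sum_i\frac{q_i^{2-\alpha}}{w_i}f_i^2,\tag{11}$$
with the convention $1/w_o=0$ in (P4). The maximum is attained at $\xi_i=f_iq_i/(c(q)\omega_i)$.

Let $T$ merge two outcomes $j$ and $k$. Restricted to $f_j=f_k$, the form (11) is the dual form of $S_q$. By Proposition 3, it is determined up to a factor by $Tq$.

This restriction is a diagonal form in $n-1\ge3$ variables, considered on a hyperplane with a positive normal vector. Its values determine its coefficients, as one sees by testing on vectors with two nonzero entries. Some unmerged outcome has a nonzero coefficient. It follows that
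$$q_j^{2-\alpha}/w_j+q_k^{2-\alpha}/w_k$$
depends only on $q_j+q_k$. Differentiating, either $\alpha=2$, or $\alpha=1$ and $1/w_j=1/w_k$.

If $\alpha=2$, the generator is quadric. Otherwise the equalities for all pairs exclude (P4) and leave (P2) with equal weights, which is the KL generator up to equivalence. ∎

### 5.3. Models That Treat the Outcomes Symmetrically

On $\mathbb P^*(\mathcal X)$ define, for $\alpha\ne0,1$,
$$\Phi_\alpha(p)=\operatorname{sgn}(\alpha-1)\Big(\sum_ip_i^\alpha\Big)^{1/\alpha},\qquad\Phi_0(p)=-\prod_ip_i^{1/n},\qquad\Phi_1(p)=\sum_ip_i\log p_i,$$
and, for nonzero $\kappa\ge-n/(n-1)$,
$$\Psi_\kappa(p)=\frac1\kappa\sqrt{1+\kappa\|p-\mathbf 1/n\|^2},\qquad\Psi_0(p)=\|p\|^2.$$
The first family passes through the KL model and the second through the Euclidean model. They meet at the spherical score, since $\Phi_2$ is equivalent to $\Psi_n$.

**Corollary 13** *Let $n\ge4$, and let $D_F$ be invariant under permutations of $\mathcal X$. Then $F$ is stable under conditioning if and only if it is equivalent to some $\Phi_\alpha$ or $\Psi_\kappa$. In particular, a generator $\sum_i\varphi(p_i)$ is stable under conditioning if and only if it is equivalent to the Euclidean or the KL generator.*

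**Proof** The listed generators are stable by Theorem 4. Conversely, let $F$ be stable. A permutation changes $F$ by a linear function, so it preserves $W$ and permutes the planes $E_k$. It therefore multiplies the function $m$ of Lemma 7 by a positive constant. This constant is one, since the permutation has finite order. So $m$ is symmetric.

In situation (B), $\sigma$ is a multiple of $\mathbf 1$. Lemma 10 then gives $\Phi_1$. Lemma 9 gives a quadratic polynomial on the simplex with a permutation-invariant Hessian, which is equivalent to $\Psi_0$.

In situation (A), $F=m$ is symmetric. Lemma 10 gives equal weights, and hence some $\Phi_\alpha$. Lemma 9 gives $F^2=c(1+\kappa\|p-\mathbf 1/n\|^2)$ with $c>0$. Strict convexity excludes $\kappa=0$ and fixes the sign of $F$. The absence of zeros gives the bound on $\kappa$.

Finally, a generator $\sum_i\varphi(p_i)$ satisfies $(e_1-e_2)^\top H_p(e_3-e_4)=0$. Up to a nonzero factor, the left side is $(p_1^{\alpha-1}-p_2^{\alpha-1})(p_3^{\alpha-1}-p_4^{\alpha-1})$ for $\Phi_\alpha$, and $\kappa(p_1-p_2)(p_3-p_4)$ for $\Psi_\kappa$. Hence $\alpha=1$ or $\kappa=0$. ∎

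For example, the Itakura-Saito generator $-\sum\log p_i$ is not stable, and neither is $\sum p_i^\beta$ for $\beta>1$, $\beta\ne2$. By Theorem 4, no choice of locally quadratic divergences on the events describes all their conditioned balls.

## 6. Conclusions

For regular Bregman models on at least four outcomes, with admissible balls, the behaviour under conditioning is as follows.

| Generator | Stable under conditioning | Also stable under marginalisation | Centre updated by Bayes' rule |
|---|---|---|---|
| Kullback-Leibler | yes | yes | yes |
| Quadric, including Euclidean | yes | yes | no |
| Remaining power types | yes | no | no |
| All others | no | not applicable | not applicable |

The other practical objection in [10], that the Euclidean and KL lower previsions are not 2-monotone on gambles, is unaffected. Conditioning, however, is a reason to choose these two models over other Bregman models.

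Three cases are not covered: generators that are not $C^2$ or have a degenerate Hessian, balls that reach the boundary of the simplex, and balls whose centre is the first argument of the divergence. The first is of particular interest, because it includes polyhedral credal sets.
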